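# Minimal Confidence Intervals for General Cost Functions via Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a cost function of an unknown distribution admits an exponentially accurate confidence interval that is optimal, with the exact constant, at every distribution. The data are i.i.d., the model is fully non-parametric, and the error probabilities lie in the moderate deviation range. Under a weak Lipschitz condition on the cost, the only obstruction is the order of magnitude. If intervals of the right order of length exist, with an arbitrarily bad constant, then there is an interval that is minimal among all procedures and has the best possible exponents for covering wrong values. No differentiability, convexity, limit law or moderate deviation principle is assumed. Such intervals exist at all speeds exactly when the cost is root-$T$ estimable. This covers every stochastic program with bounded loss that some algorithm solves at the root-$T$ rate. The construction replaces robust optimization by an extreme quantile over subsamples, and rests on a dimension-free lower bound for the tails of a subsampling distribution.

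## 1. Introduction

The user of a stochastic model often cares about a single number derived from it. A standard example is the optimal value of a stochastic program,
$$J(\theta)=\inf_{z\in\mathcal Z}\mathbb E_\theta[\ell(X,z)],\tag{1.1}$$
where the distribution $\theta$ of $X$ is known only through $T$ observations. Such cost functions are nonlinear and need not be differentiable.

Ganguly and Sutter [9] asked for the best confidence interval (CI) for a general cost $J(\theta)$ among those with error probability $e^{-rb_T}$, where $r>0$ and $1\ll b_T\ll T$. They proposed to optimize $J$ over a sublevel set of the rate function of a moderate deviation principle (MDP). Put $a_T=\sqrt{T/b_T}$. In the non-parametric i.i.d. model their endpoint functions are, up to a small fattening,
$$
\begin{aligned}
\bar J_{T,r}(\theta)&=\sup\{J(Q):\chi^2(\theta\|Q)\le 2r/a_T^2\},\\
\underline J_{T,r}(\theta)&=\inf\{J(Q):\chi^2(\theta\|Q)\le 2r/a_T^2\}.
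\end{aligned}\tag{1.2}
$$
Their CI evaluates these functions at the empirical measure $\widehat\theta_T$.

Two questions are left open by that theory.

The first concerns the constant. The CI has length of order $1/a_T$, whereas its minimality is proved for inflation factors $o(a_T)$. This does not distinguish it from an interval twice as long. Competitors are also required to be suitably continuous functions of the same estimator.

The second concerns existence. The construction needs an MDP for the whole parameter, in a norm for which $J$ is Lipschitz. For the Kantorovich–Rubinstein norm and a density on $\mathbb R^p$, $p\ge3$, this forces $b_T\gg T^{1-2/p}$, however easy $J(\theta)$ may be to estimate.

We answer both questions for the non-parametric i.i.d. model. We seek a CI with the following properties, all uniformly in $\theta$.

1. *Exponential accuracy*: it misses $J(\theta)$ with probability at most $e^{-rb_T}$.
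2. *Minimality*: up to $o(1/a_T)$, it is contained in every other exponentially accurate CI, with probability tending to one.
3. *Consistency*: its endpoints are within $o(1/a_T)$ of the values (1.2) at the true $\theta$.
4. *Uniformly most accurate (UMA)*: it covers wrong values with the best possible exponential rates.

Our main result, Theorem 3.5, is that **such a CI exists for every $r$ if and only if there are exponentially accurate CIs of length $C\sqrt r/a_T$ for some constant $C$.** The latter may be arbitrarily inefficient, and are used only as a black box. Theorem 3.7 deduces that the four properties can be achieved at every speed precisely when $J$ has a uniformly root-$T$ consistent estimator.

**Further related work.** The optimality of distributionally robust bounds at speed $b_T=T$ was established by Van Parys, Mohajerin Esfahani and Kuhn [20]. At moderate speeds, the closest results with sharp constants are the following.

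- Bennouna and Van Parys [1] treat expected costs and their minima on a finite sample space, within a class of smooth predictors.
- Ming, Ramdas, Shen, Wang and Waudby-Smith [12] prove that the Gaffke interval has optimal endpoints among all procedures for the mean of a bounded variable.
- Ermakov [7, 8] develops efficiency bounds and their attainment in regular parametric models.

These works use an explicit statistic adapted to the problem. Here neither the form of $J$ nor that of an estimator is specified.

The quantities (1.2) are local versions of the modulus of continuity of Donoho and Liu [6]. For nonlinear functionals such bounds can be unattainable even in order of magnitude [17], so some condition is needed. Property 4 is a counterpart of Hoeffding's optimality theorem for multinomial tests [10].

Our proofs use several ideas from elsewhere.

- Subsampling intervals go back to Politis and Romano [16]; see [18] for uniform validity at a fixed level.
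- Minsker [13] showed that a median over all subsets can recover the sharp constant for the mean.
- Conditioning on a rare event and using its relative entropy is the method of Csiszár [5] and Marton [11].
- Lemma 4.2 is a variant of the information-theoretic de Finetti argument in [2, 4]. Blanc and Valiant [3] combine a related argument with subsampling in robust statistics.

The central new step is Proposition 4.5. It has the flavor of reverse hypercontractivity [14], but the resampling uses only the data.

**Structure:** Section 2 explains why the usual constructions are insufficient. Section 3 states the problem, the construction and the main results, which are proved in Section 4. Section 5 treats model classes and the limits of the theory, and Section 6 concludes. Three auxiliary facts are proved in the appendix.

**Notation:** The sample space $\mathcal S$ is standard Borel, and $\Theta$ is the set of all probability measures on it. Under $\mathbb P_\theta$, the observations $X_1,\dots,X_T$ are i.i.d. with law $\theta$. We write $P^n$ for a product measure, $Pv=\int v\,dP$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Relative entropy is $D(P\|Q)$. We set $\chi^2(P\|Q)=\int(dP/dQ-1)^2dQ$ if $P\ll Q$, and $\infty$ otherwise.

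For a measurable $E\subset\mathcal S^m$ and a sample $x$ of size at least $m$, let $U_E(x)$ be the fraction of $m$-tuples of distinct indices for which $(x_{i_1},\dots,x_{i_m})\in E$. The median of a list of even length is the average of its two middle values. Thus if a median exceeds $y$, at least half of the list exceeds $y$, and likewise from below.

## 2. Discussion of standard approaches

**Median of blocks:** A root-$T$ consistent estimator can be made exponentially accurate by taking its median over about $8rb_T$ disjoint blocks [15]. This gives length $C\sqrt r/a_T$. However, $C$ reflects the worst-case behavior of the estimator, and is unrelated to the difficulty of the problem at $\theta$.

**Classical subsampling:** Rescaled subsampling quantiles do adapt to $\theta$. Their usual justification concerns a fixed confidence level, and they inherit any inefficiency of the underlying estimator.

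**Limitation of the plug-in interval:** Evaluating (1.2) at $\widehat\theta_T$ can fail completely outside the assumptions of [9], even when $J$ is easy to estimate.

**Example 1** (Ties). Let $\mathcal S=[0,1]$. Let $c_k(\theta)$ be the probability that $k$ independent draws from $\theta$ contain a tie, and set
$$J(\theta)=\sum_{k\in\{2,4,8,\dots\}}k^{-3/4}c_k(\theta).$$
With $H$ the Hellinger distance,
$$|c_k(P)-c_k(Q)|\le\min\{1,\ k\|P-Q\|,\ \sqrt k\,H(P,Q)\}.$$
Hence $J$ is Lipschitz for $H$ and Hölder of order $3/4$ for total variation. For $k\le T$, estimate $c_k$ by a frequency over disjoint blocks of size $k$. The resulting estimator of $J$ has mean absolute error $O(T^{-1/2})$, uniformly in $\theta$.

If $\theta$ has no atoms, then $J(\theta)=0$. On the other hand, $c_k(\widehat\theta_T)\ge1/2$ for $k\ge2\sqrt T$. Therefore
$$\underline J_{T,r}(\widehat\theta_T)\ge cT^{-3/8}-O(1/a_T)$$
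for some $c>0$. When $b_T\ll T^{1/4}$, the plug-in interval eventually has coverage probability zero.

We shall see that (1.2) at the true $\theta$ is nevertheless the right benchmark. It has to be estimated in a different way.

## 3. Framework, problem and main results

For $P,Q\in\Theta$ with densities $p,q$ relative to a common measure, define
$$d(P,Q)^2=\int\frac{(p-q)^2}{2\max(p,q)},\qquad H(P,Q)^2=\int(\sqrt p-\sqrt q)^2.$$
The appendix shows that $d$ is a metric and that
$$\tfrac12H^2\le d^2\le2H^2,\qquad \|P-Q\|\le d,\qquad d^2\le\min\{D(P\|Q),\tfrac12\chi^2(P\|Q)\}.\tag{3.1}$$

**Assumption 3.1.** There are $L<\infty$ and a nondecreasing function $\omega$, with $\omega(t)=o(\sqrt t)$ as $t\downarrow0$, such that $J:\Theta\to\mathbb R$ satisfies
$$|J(P)-J(Q)|\le\min\{L\,d(P,Q),\ \omega(\|P-Q\|)\}.$$

This assumption is in force throughout Sections 3 and 4. By (3.1), it holds whenever $J$ is Lipschitz in total variation. In particular, it holds for (1.1) with bounded $\ell$, and for Kantorovich–Rubinstein Lipschitz costs on a compact metric space.

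A *speed* is a positive sequence $b_T$ such that both $b_T$ and $a_T=\sqrt{T/b_T}$ are nondecreasing and tend to infinity. A CI is a sequence of intervals $\mathcal I_T=[\underline H_T,\bar H_T]$ whose endpoints are arbitrary measurable functions of $X_1,\dots,X_T$.

**Definition 3.2** (Exponentially accurate). A CI is *$r$-accurate* if
$$\limsup_{T\to\infty}\frac1{b_T}\log\sup_{\theta\in\Theta}\mathbb P_\theta\big(J(\theta)\notin\mathcal I_T\big)\le-r.$$

For fixed $r$ and $x\ge0$, write $R(x)=(\sqrt r+\sqrt x)^2$.

**Problem 3.3** (Sharp interval estimation). Given a speed and $r>0$, find an $r$-accurate CI $\mathcal I_T^\star=[\underline J_T^\star,\bar J_T^\star]$ such that the following hold for every $\kappa>0$.

(a) For every $r$-accurate CI $[\underline H_T,\bar H_T]$,
$$\sup_\theta\mathbb P_\theta\Big(\mathcal I_T^\star\not\subset\big[\underline H_T-\tfrac\kappa{a_T},\ \bar H_T+\tfrac\kappa{a_T}\big]\Big)\to0.$$

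(b) The endpoints satisfy
$$\sup_\theta\mathbb P_\theta\Big(|\bar J_T^\star-\bar J_{T,r}(\theta)|+|\underline J_T^\star-\underline J_{T,r}(\theta)|>\tfrac\kappa{a_T}\Big)\to0.$$

(c) For every $x>0$,
$$\limsup_{T\to\infty}\frac1{b_T}\log\sup_\theta\mathbb P_\theta\Big(\mathcal I_T^\star\not\subset\big[\underline J_{T,R(x)}(\theta)-\tfrac\kappa{a_T},\ \bar J_{T,R(x)}(\theta)+\tfrac\kappa{a_T}\big]\Big)\le-x.$$

Part (a) is minimality at the critical inflation factor $a_T$. Part (c) is the UMA property, since Theorem 3.6 will show that its exponents cannot be improved at any $\theta$.

**Definition 3.4** (Right order). The cost $J$ *admits intervals of the right order* at speed $b_T$ if there is $C<\infty$ such that, for every $r>0$, some $r$-accurate CI has length at most $C\sqrt r/a_T$.

### 3.1. Construction of the optimal interval

Consider subsets of size $n$ of a much larger sample. Informally, a reweighting of the sample that costs relative entropy $s^2$ per point occurs in a fraction $e^{-ns^2}$ of these subsets. An extreme quantile of an estimator over the subsets should therefore carry out the maximization in (1.2).

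Fix an integer $K\ge100$ and put $\eta=1/K$. Fix a radius $s>0$ and integers $m\le n$ with $N=(K+1)n\le T$. Suppose that $\widehat J:\mathcal S^m\to\mathbb R$ satisfies
$$Q^m\big(|\widehat J-J(Q)|>\varepsilon\big)\le e^{-\beta}\quad\text{for all }Q\in\Theta.\tag{3.2}$$
Set
$$\alpha=e^{-(1+15\eta)ns^2},\qquad \zeta=6L\eta s+2\omega(3K^2s^2).$$

1. For a sample of size $n$, let $M$ be the median of $\widehat J$ over all $m$-tuples of distinct indices.
2. For a sample of size $N$, let $\bar q$ be the largest $y$ such that $M\ge y$ on at least a fraction $\alpha$ of its $n$-element subsamples.
3. Let $\bar J_T^\star$ be $\varepsilon+\zeta$ plus the median of $\bar q$ over all $N$-element subsamples of the data.

Define $-\underline J_T^\star$ in the same way from $-\widehat J$. If $\alpha\le1/2$, then $\underline J_T^\star\le\bar J_T^\star$.

Step 1 removes the inefficiency of $\widehat J$. Step 2 estimates the robust value. Step 3 gives that estimate the correct tails at the full sample size.

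**Theorem 3.5** (Minimal interval). *Fix a speed. Problem 3.3 has a solution for every $r>0$ if and only if $J$ admits intervals of the right order. In that case the construction above, with suitable parameters, is a solution, and*
$$\sup_\theta\mathbb P_\theta\big(J(\theta)\notin\mathcal I_T^\star\big)\le e^{-rb_T}\quad\text{for all large }T.$$

**Theorem 3.6** (Lower bound for all intervals). *Let $\mathcal I_T$ be any $r$-accurate CI, and let $x\ge0$ and $\kappa>0$. Then*
$$\mathbb P_\theta(y\in\mathcal I_T)\ge(1-o(1))\,e^{-xb_T},$$
*uniformly over all $\theta$ and $y$ that satisfy*
$$J(\theta)\le y\le\bar J_{T,R(x)}(\theta)-\tfrac\kappa{a_T}\qquad\text{or}\qquad\underline J_{T,R(x)}(\theta)+\tfrac\kappa{a_T}\le y\le J(\theta).$$

**Theorem 3.7** (All speeds). *The following are equivalent.*

*(i) There are estimators $\widehat J_T$ and $C_0<\infty$ with $\sup_\theta\mathbb P_\theta(|\widehat J_T-J(\theta)|>C_0/\sqrt T)\le1/4$ for all large $T$.*

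*(ii) At every speed there is a $1$-accurate CI whose length, multiplied by $a_T$, is stochastically bounded uniformly in $\theta$.*

*(iii) Problem 3.3 has a solution for every speed and every $r>0$.*

**Remark 3.8.** Definition 3.2 is uniform in $\theta$, whereas [9] uses pointwise accuracy together with equicontinuity. Some such requirement is needed to exclude rules of Hodges type. For example, fix $y_0$, and report $\{y_0\}$ when $y_0\in\mathcal I_T^\star$ and $\mathcal I_T^\star$ otherwise. By (c), this rule is accurate at each fixed $\theta$. Yet it has length zero with high probability whenever $J(\theta)=y_0$.

### 3.2. Revisiting the tie functional

The cost in Example 1 satisfies Assumption 3.1 with $\omega(t)=O(t^{3/4})$, and it satisfies Theorem 3.7(i). It therefore has a minimal, UMA interval at every speed. This includes the speeds at which the plug-in interval has coverage probability zero.

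## 4. Preparatory results and proofs

**Roadmap:**

- Lemma 4.1 replaces an arbitrary perturbation of a law by a path of bounded reweightings. This gives the lower bound.
- Lemmas 4.2–4.4 control medians over subsamples.
- Proposition 4.5 shows that, except on an exponentially unlikely event, enough subsamples behave as if drawn from the true law. This holds even when the sample as a whole is misleading.
- Proposition 4.6 combines these facts into finite-sample bounds, from which Theorem 3.5 follows.

Throughout, $K\ge100$ is an integer and $\eta=1/K$. Write
$$J^+(P,s)=\sup\{J(Q):d(P,Q)\le s\}.$$
By (3.1), $\bar J_{T,R}(\theta)\le J^+(\theta,\sqrt R/a_T)$. We will use the following standard consequence of the data processing inequality: for probability measures $\mu,\mu'$ and an event $A$,
$$\mu(A)\log\frac1{\mu'(A)}\le D(\mu\|\mu')+\log2.\tag{4.1}$$

**Lemma 4.1** (Bounded reweightings). *Let $P,Q\in\Theta$ and $\delta=d(P,Q)$. There is a function $v$ with $|v|\le\eta$ and $Pv^2\le2(1+\eta)\delta^2$ such that the laws*
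$$P_\lambda=\big(1+\lambda(v-Pv)\big)P,\qquad0\le\lambda\le1,$$
*have the following properties. For $\lambda,\mu\in[0,1]$ and $h=(1+4\eta)|\lambda-\mu|\delta$,*

*(i) $\|P_1-Q\|\le3K\delta^2$;*

*(ii) $d(P_\lambda,P_\mu)^2\le\frac12\chi^2(P_\lambda\|P_\mu)\le h^2$;*

*(iii) $P_\lambda^n(A)^{K+1}\le e^{nh^2}P_\mu^n(A)$ for all $n$ and all measurable $A\subset\mathcal S^n$.*

*Proof.* Let $B=\{p>0,\ |q-p|\le\eta p\}$ and $v=(q/p-1)1_B$. On $B$ we have $\max(p,q)\le(1+\eta)p$, which gives the bound on $Pv^2$. Off $B$ we have $|p-q|\ge\max(p,q)/(K+1)$, so
$$\int_{B^c}|p-q|\le2(K+1)\delta^2\le3K\delta^2.$$
Now $Pv=\int_{B^c}(p-q)$ and $2\|P_1-Q\|\le\int_{B^c}|p-q|+|Pv|$. This proves (i).

Put $w=dP_\lambda/dP_\mu-1$. Since $|v-Pv|\le2\eta$, we have $|w|\le3\eta$ and
$$\tfrac12P_\mu w^2\le\frac{1+\eta}{1-2\eta}(\lambda-\mu)^2\delta^2\le h^2.$$
This proves (ii). By Taylor's formula and $P_\mu w=0$,
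$$P_\mu(1+w)^{1+\eta}\le1+\frac{\eta(1+\eta)^2}{(1-3\eta)(1-2\eta)}(\lambda-\mu)^2\delta^2\le e^{\eta h^2}.$$
Hölder's inequality with exponents $K+1$ and $1+\eta$ gives (iii). ∎

By Assumption 3.1, the path satisfies
$$|J(Q)-J(P_\lambda)|\le\omega(3K\delta^2)+L(1+4\eta)(1-\lambda)\delta.\tag{4.2}$$
We often take $\lambda_0=1-5\eta$, for which
$$(1+4\eta)^2\lambda_0^2\le1-2\eta,\qquad(1+4\eta)(1-\lambda_0)\le6\eta.\tag{4.3}$$

Next let $\sigma\ge\sqrt R/a_T>0$. Apply (ii) and (4.2) with $P=\theta$ and $\lambda=\sqrt R/((1+4\eta)\sigma a_T)$. This yields
$$J^+(\theta,\sigma)\le\bar J_{T,R}(\theta)+L\big((1+4\eta)\sigma-\sqrt R/a_T\big)+\omega(3K\sigma^2).\tag{4.4}$$

The next two lemmas are proved in the appendix.

**Lemma 4.2** (Conditioning). *Let $(X_1,\dots,X_T)$ have an exchangeable law $\nu$ with $D(\nu\|P^T)\le b$. Let $k,l\ge1$ be integers with $k+l<T$. There is $j\in\{0,\dots,l-1\}$ with the following property. Given $Z=(X_1,\dots,X_j)$, let $Q_Z$ be the conditional law of $X_{j+1}$, and $\nu_Z$ that of $(X_{j+1},\dots,X_{j+k})$. Then*
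$$\mathbb E\,D(Q_Z\|P)\le\frac b{T-j},\qquad\mathbb E\,D(\nu_Z\|Q_Z^k)\le\frac{k^2b}{2l(T-l-k)}.$$

**Lemma 4.3** (Finite population variance). *Let $1\le m<T$, and let $f$ be a $[0,1]$-valued function on the $m$-subsets of $\{1,\dots,T\}$. Let $B$ be a uniformly random $n$-subset, where $m\le n\le T$. The average of $f$ over the $m$-subsets of $B$ has variance at most*
$$\frac{m(T-n)}{4n(T-m)}.$$

**Lemma 4.4** (Majorities of subsamples). *Let $t>0$, $\beta\ge K$, $m\le\eta T$ and $m^2t^2\le\eta^2\beta T$. Suppose that $E\subset\mathcal S^m$ satisfies $Q^m(E)\le e^{-\beta}$ whenever $d(P,Q)\le(1+4\eta)t$. Then*
$$P^T(U_E\ge1/2)\le e^{-Tt^2}.$$

*Proof.* Suppose not. Then $\nu=P^T(\cdot\mid U_E\ge1/2)$ is exchangeable and $D(\nu\|P^T)\le Tt^2$. Lemma 4.2 with $k=m$ and $l=\lceil\eta T\rceil$ gives $j\le\eta T$ such that
$$\mathbb E\,D(Q_Z\|P)\le\frac{t^2}{1-\eta},\qquad\mathbb E\,D(\nu_Z\|Q_Z^m)\le\frac{m^2t^2}{\eta T}\le\eta\beta.\tag{4.5}$$

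Let $U=U_E(X_1,\dots,X_T)$ and $V=U_E(X_{j+1},\dots,X_T)$. Exchangeability gives $\mathbb E[V\mid Z]=\nu_Z(E)$. Together with Lemma 4.3, it also gives
$$\mathbb E(U-V)^2\le\frac{mj}{4(T-j)(T-m)}\le\eta^2.$$

On the event $\Gamma=\{D(Q_Z\|P)\le(1+8\eta)t^2\}$ we have $Q_Z^m(E)\le e^{-\beta}$, by (3.1). Hence (4.1) and (4.5) imply
$$\tfrac12\nu(\Gamma)\le\mathbb E[U1_\Gamma]\le\eta+\mathbb E[\nu_Z(E)1_\Gamma]\le\eta+\frac{\eta\beta+\log2}\beta\le3\eta.$$
It follows that
$$\mathbb E\,D(Q_Z\|P)\ge(1-6\eta)(1+8\eta)t^2>\frac{t^2}{1-\eta},$$
which contradicts (4.5). ∎

The next result goes in the opposite direction. It bounds from below the number of subsamples that behave well.

**Proposition 4.5** (Recovering the true law in rare subsamples). *Let $N=(K+1)n$, and suppose that*
$$\beta\ge K,\qquad m\le\eta n,\qquad ns^2\ge K^2,\qquad m^2s^2\le\eta^3\beta n.\tag{4.6}$$
*Let $E\subset\mathcal S^m$ satisfy $Q^m(E)\le e^{-\beta}$ whenever $\|Q-P\|\le3K^2s^2$. For a sample of size $N$, let $G$ be the fraction of its $n$-element subsamples on which $U_E<1/2$. Then*
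$$P^N\big(G<e^{-(1+15\eta)ns^2}\big)\le e^{-Kns^2}.$$

*Proof.* Suppose not, and let $\nu$ be $P^N$ conditioned on the displayed event. It is exchangeable, and $D(\nu\|P^N)\le Kns^2$. Lemma 4.2 with $l=n$ and $k=Km\le n$ gives $j<n$ such that
$$\mathbb E\,D(Q_Z\|P)\le s^2,\qquad\mathbb E\,D(\nu_Z\|Q_Z^{Km})\le\frac{K^2m^2s^2}n\le\eta\beta.\tag{4.7}$$
Divide the indices $j+1,\dots,j+Kn$ into $n$ consecutive groups of size $K$. We compare two ways of selecting one observation from each group. In both, the sample has law $\nu$, and the selected observations are denoted by $Y=(Y_1,\dots,Y_n)$.

*Step 1: Uniform selection.* Let $\Pi_0$ be the joint law of the sample and the selected indices when the selections are uniform and independent. By exchangeability,
$$\Pi_0\big(U_E(Y)<1/2\big)=\mathbb E_\nu G\le e^{-(1+15\eta)ns^2}.\tag{4.8}$$

*Step 2: Biased selection.* Apply Lemma 4.1 with base law $Q_Z$ and target $P$. Using (3.1), we obtain a function $v=v_Z$ and a law $Q_Z'=(1+v-Q_Zv)Q_Z$ such that
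$$|v|\le\eta,\qquad Q_Zv^2\le2(1+\eta)D(Q_Z\|P),\qquad\|Q_Z'-P\|\le3K\,D(Q_Z\|P).\tag{4.9}$$
The explicit formula for $v$ shows that it can be chosen jointly measurable, because $\nu\ll P^N$.

Within a group, select the index $i$ with probability $(1+u_i)/K$, where
$$u_i=v(X_i)-\frac1{K-1}\sum_{i'\ne i}v(X_{i'})$$
and the sum runs over that group. These are probabilities, since $\sum_iu_i=0$ and $|u_i|\le2\eta$. Given the sample, make the selections independently across groups. Call the resulting joint law $\Pi_1$.

*Step 3: The cost of the bias.* For $|u|\le2\eta$,
$$(1+u)\log(1+u)-u\le\frac{u^2}{2(1-2\eta)}.$$
Also, $u_i$ is $(1-\eta)^{-1}$ times the deviation of $v(X_i)$ from its group mean. Thus $\sum_iu_i^2\le(1-\eta)^{-2}\sum_iv(X_i)^2$. Given $Z$, every observation in a group has law $Q_Z$. So (4.7) and (4.9) give
$$D(\Pi_1\|\Pi_0)\le\frac{1+\eta}{(1-2\eta)(1-\eta)^2}\,ns^2\le(1+6\eta)ns^2.\tag{4.10}$$

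*Step 4: The effect of the bias.* Fix $Z$. If a group were i.i.d. with law $Q_Z$, a bounded function $g$ of the selected observation would have mean
$$\frac1K\sum_i\mathbb E[(1+u_i)g(X_i)]=Q_Z\big[(1+v-Q_Zv)g\big]=Q_Z'g.$$
Selection from the first $m$ groups is therefore a Markov kernel that maps $Q_Z^{Km}$ to $(Q_Z')^m$. The same kernel maps $\nu_Z$ to the conditional law of $(Y_1,\dots,Y_m)$ under $\Pi_1$. By data processing, the relative entropy of this conditional law with respect to $(Q_Z')^m$ is at most $D(\nu_Z\|Q_Z^{Km})$.

The event $\{D(Q_Z\|P)\le Ks^2\}$ has probability at least $1-\eta$. On it, (4.9) and the hypothesis give $(Q_Z')^m(E)\le e^{-\beta}$. Hence, by (4.1) and (4.7),
$$\Pi_1\big((Y_1,\dots,Y_m)\in E\big)\le\eta+\frac{\eta\beta+\log2}\beta\le3\eta.$$
Given $Z$, the groups are exchangeable and are treated alike, so $Y$ is exchangeable under $\Pi_1$. Thus $U_E(Y)$ has mean at most $3\eta$, and
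$$\Pi_1\big(U_E(Y)<1/2\big)\ge1-6\eta.\tag{4.11}$$

*Step 5: Comparison.* Inserting (4.8), (4.10) and (4.11) into (4.1) gives
$$(1-6\eta)(1+15\eta)ns^2\le(1+6\eta)ns^2+\log2.$$
Since $(1-6\eta)(1+15\eta)\ge1+8\eta$, this implies $2\eta ns^2\le\log2$. That contradicts (4.6). ∎

**Proposition 4.6** (Finite-sample bounds). *Assume (3.2), (4.6) and $T\ge K^7n$. For every $\theta\in\Theta$ and $0<t\le\sqrt K\,s$,*
$$\mathbb P_\theta\big(\bar J_T^\star<J(\theta)\big)\le e^{-Ts^2/(1+4\eta)^2},\tag{4.12}$$
$$\mathbb P_\theta\Big(\bar J_T^\star>J^+\big(\theta,(1+13\eta)(s+t)\big)+2\varepsilon+\zeta\Big)\le e^{-Tt^2}.\tag{4.13}$$

*Proof.* Put $\beta'=\eta ns^2$. We first show that $\bar q$ estimates the robust value. Precisely, for every $Q\in\Theta$,
$$Q^N\big(\bar q>J^+(Q,(1+13\eta)s)+\varepsilon\big)\le e^{-\beta'},\tag{4.14}$$
$$Q^N\big(\bar q<J^+(Q,s)-\varepsilon-\zeta\big)\le e^{-\beta'}.\tag{4.15}$$

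For (4.14), let $y=J^+(Q,(1+13\eta)s)+\varepsilon$. Apply Lemma 4.4 with sample size $n$, center $Q$, radius $(1+8\eta)s$ and $E=\{\widehat J>y\}$. Its hypotheses follow from (3.2), (4.6) and $(1+4\eta)(1+8\eta)\le1+13\eta$. We obtain
$$Q^n(M>y)\le e^{-(1+16\eta)ns^2}=\alpha e^{-\beta'}.$$
If $\bar q>y$, then $M>y$ on at least a fraction $\alpha$ of the subsamples. Markov's inequality gives (4.14).

For (4.15), take any $Q'$ with $d(Q,Q')\le s$. Let $P$ be the point with parameter $\lambda_0$ on the path of Lemma 4.1 from $Q$ towards $Q'$. Put $y=J(P)-\omega(3K^2s^2)-\varepsilon$. By (4.2) and (4.3),
$$y\ge J(Q')-\varepsilon-\zeta.$$
The set $E=\{\widehat J<y\}$ satisfies the hypothesis of Proposition 4.5. On a subsample with $U_E<1/2$ we have $M\ge y$. So $\bar q<y$ implies $G<\alpha$, and
$$P^N(\bar q<y)\le e^{-Kns^2}\le e^{-(1-\eta)Ns^2}.$$
By Lemma 4.1(iii) and (4.3),
$$Q^N(\bar q<y)^{K+1}\le e^{(1-2\eta)Ns^2-(1-\eta)Ns^2}=e^{-(K+1)\beta'}.$$
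Letting $J(Q')$ increase to $J^+(Q,s)$ proves (4.15).

We now apply Lemma 4.4 with $(N,\beta')$ in place of $(m,\beta)$. For $t\le\sqrt K\,s$ its numerical conditions hold, because $\beta'\ge K$, $N\le\eta T$ and
$$N^2t^2\le4K^3n^2s^2\le\eta^2\beta'T.$$

If $d(\theta,Q)\le s$, then $J^+(Q,s)\ge J(\theta)$. By (4.15), the lemma applies with radius $s/(1+4\eta)$ to
$$E=\{\bar q<J(\theta)-\varepsilon-\zeta\}.$$
This gives (4.12).

If $d(\theta,Q)\le(1+4\eta)t$, the triangle inequality gives
$$J^+(Q,(1+13\eta)s)\le J^+\big(\theta,(1+13\eta)(s+t)\big).$$
By (4.14), the lemma applies with radius $t$ to
$$E=\big\{\bar q>J^+\big(\theta,(1+13\eta)(s+t)\big)+\varepsilon\big\}.$$
This gives (4.13). ∎

We turn to the main results. Replacing $J$ by $-J$ exchanges the two endpoints, so we give the arguments for the upper one.

*Proof of Theorem 3.6.* Write $R=R(x)$, and fix $K$ with $6L\eta\sqrt R\le\kappa/4$. Take $T$ so large that $\omega(3KR/a_T^2)\le\kappa/(4a_T)$.

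Suppose $J(\theta)\le y\le\bar J_{T,R}(\theta)-\kappa/a_T$. There is $Q$ with $d(\theta,Q)\le\sqrt R/a_T$ and $J(Q)\ge y+\kappa/(2a_T)$. Let $(P_\lambda)$ be the path from $P_0=\theta$ towards $Q$. By (4.2) and (4.3),
$$J(P_0)\le y\le J(P_{\lambda_0}).$$
Since $J$ is continuous along the path, $J(P_\lambda)=y$ for some $\lambda\le\lambda_0$.

Put $\mu=\lambda\sqrt{x/R}$, so that $\lambda-\mu=\lambda\sqrt{r/R}$. Lemma 4.1(iii) and (4.3) give
$$P_\mu^T(y\notin\mathcal I_T)^{K+1}\le e^{(1-2\eta)rb_T}\sup_{\theta'}\mathbb P_{\theta'}\big(J(\theta')\notin\mathcal I_T\big).$$
The right side tends to zero and depends on neither $\theta$ nor $y$. A second application gives
$$\mathbb P_\theta(y\in\mathcal I_T)\ge e^{-xb_T}P_\mu^T(y\in\mathcal I_T)^{K+1}=(1-o(1))e^{-xb_T}.\qquad∎$$

*Proof of Theorem 3.5.* *Necessity.* We have $\bar J_{T,4r}(\theta)\le J(\theta)+2L\sqrt r/a_T$. Use accuracy together with (c), taking $x=r$ and $\kappa=\sqrt r$. It follows that
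$$\big[\bar J_T^\star-(2L+1)\sqrt r/a_T,\ \bar J_T^\star\big]$$
is $r$-accurate. So Definition 3.4 holds with $C=2L+1$.

*Sufficiency.* Fix $r$ and, for now, $K$. Set
$$s=(1+5\eta)\sqrt r/a_T,\qquad n=\lfloor T/K^7\rfloor,\qquad m=\lfloor n/K^6\rfloor.$$
Monotonicity of $a_T$ and $b_T$ gives $m/T\le a_m^2/a_T^2\le1$. Hence, for large $T$, the ratio
$$ms^2/b_m=(1+5\eta)^2r\,a_m^2/a_T^2$$
stays in a compact subset of $(0,\infty)$. We can therefore choose $r'$ from a fixed finite set of powers of $2$ so that $\beta=r'b_m/2$ satisfies
$$\eta^3ms^2\le\beta\le\eta^2ms^2.$$

Let $\widehat J$ be the midpoint of the $r'$-accurate CI from Definition 3.4 at sample size $m$. For large $T$, it satisfies (3.2) with
$$\varepsilon=C\sqrt{2\beta/m}\le2C\eta s.$$
Conditions (4.6) also hold for large $T$. Indeed, $ns^2$ and $\beta$ tend to infinity, and $m^2s^2\le\eta^6nms^2\le\eta^3\beta n$.

Apply Proposition 4.6 to both endpoints. Since $s/(1+4\eta)$ exceeds $\sqrt r/a_T$ by a fixed factor, (4.12) gives, for large $T$,
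$$\sup_\theta\mathbb P_\theta\big(J(\theta)\notin\mathcal I_T^\star\big)\le e^{-rb_T}.\tag{4.16}$$

For $0<x\le Kr$, take $t=\sqrt x/a_T$. Then $R=R(x)\le2Kr$ and
$$(1+13\eta)(s+t)\le(1+19\eta)\sqrt R/a_T.$$
By (4.4), the threshold in (4.13) is at most
$$\bar J_{T,R}(\theta)+24L\eta\sqrt R/a_T+\omega(9K^2r/a_T^2)+2\varepsilon+\zeta.$$
For fixed $K$, every term involving $\omega$ is $o(1/a_T)$. Consequently there are $C_1$, depending only on $L$ and $C$, and $T_K<\infty$ with the following property. For $T\ge T_K$, (4.16) holds, and for all $0<x\le Kr$,
$$\sup_\theta\mathbb P_\theta\Big(\bar J_T^\star>\bar J_{T,R(x)}(\theta)+\frac{C_1\sqrt{r/K}}{a_T}\Big)\le e^{-xb_T}.\tag{4.17}$$
The corresponding bound holds for the lower endpoint.

Choose the $T_K$ strictly increasing, and use the construction with parameter $K$ when $T_K\le T<T_{K+1}$. The resulting CI satisfies (4.16) and property (c).

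It remains to prove (a) and (b). Given $\kappa>0$, apply (4.4) with $R=r$ and $\sigma=\sqrt{R(x)}/a_T$, where $x$ and $\eta$ are small. This shows that $\bar J_{T,R(x)}\le\bar J_{T,r}+\kappa/a_T$ on $\Theta$ for large $T$. Hence (c) gives
$$\sup_\theta\mathbb P_\theta\big(\bar J_T^\star>\bar J_{T,r}(\theta)+2\kappa/a_T\big)\to0.\tag{4.18}$$
On the other hand, every $r$-accurate CI satisfies
$$\sup_\theta\mathbb P_\theta\big(\bar H_T<\bar J_{T,r}(\theta)-\kappa/a_T\big)\to0.\tag{4.19}$$
When the threshold in (4.19) is below $J(\theta)$, this follows from accuracy. Otherwise it is Theorem 3.6 with $x=0$.

Since $\kappa$ is arbitrary, (4.18) and (4.19) prove (a). Applying (4.19) to $\mathcal I_T^\star$ itself proves (b). ∎

*Proof of Theorem 3.7.* (i) ⇒ (iii). Take the median of the estimator over $k=\lceil8rb_T\rceil$ disjoint blocks of size $\lfloor T/k\rfloor$. By Hoeffding's inequality, its error exceeds $C_0/\sqrt{\lfloor T/k\rfloor}$ with probability at most $e^{-k/8}\le e^{-rb_T}$. For large $T$, this radius is at most $3C_0\sqrt r/a_T$. Theorem 3.5 applies.

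(iii) ⇒ (ii). This follows from (b) and $\bar J_{T,1}-\underline J_{T,1}\le2L/a_T$.

(ii) ⇒ (i). Let $e_T$ be the infimum of the radii that some estimator achieves with probability at least $3/4$, uniformly in $\theta$. If (i) fails, there are integers $T_j$ with $T_{j+1}\ge2T_j$ and $\sqrt{T_j}\,e_{T_j}\ge j$.

Let $b$ be the piecewise linear function with $b_0=0$ and $b_{T_j}=j$. It is concave, unbounded and $o(T)$, so it is a speed. The midpoint of the CI in (ii) shows that $e_{T_j}=O(\sqrt{j/T_j})$, a contradiction. ∎

## 5. Model classes

### 5.1. Stochastic programming

Consider (1.1) with a jointly measurable loss $\ell$ taking values in $[0,1]$. Then $|J(P)-J(Q)|\le\|P-Q\|$, so Assumption 3.1 holds.

**Proposition 5.1.** *Suppose that some algorithm returns, from $m$ observations, a decision whose expected excess cost is $O(m^{-1/2})$ uniformly in $\theta$. Then Problem 3.3 has a solution for every speed and every $r>0$.*

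*Proof.* Run the algorithm on half of the data, and average the loss of its decision over the other half. This estimates $J(\theta)$ with mean absolute error $O(T^{-1/2})$. Apply Theorem 3.7. ∎

The decision set need not be compact or finite-dimensional. Minimizers need not exist or be unique. For example, the proposition covers bounded, convex, uniformly Lipschitz losses on a ball in a separable Hilbert space. Stochastic gradient methods attain the required rate there, although the uniform law of large numbers can fail [19].

### 5.2. Lipschitz costs with small plug-in bias

**Proposition 5.2.** *Suppose that $|J(P)-J(Q)|\le L\|P-Q\|$, that $J(\widehat\theta_T)$ is measurable, and that*
$$a_T\sup_\theta\big|\mathbb E_\theta J(\widehat\theta_T)-J(\theta)\big|\to0.\tag{5.1}$$
*Then Problem 3.3 has a solution at speed $b_T$ for every $r>0$.*

*Proof.* Changing one observation changes $J(\widehat\theta_T)$ by at most $L/T$. By the bounded differences inequality, it deviates from its mean by more than $L\sqrt r/a_T$ with probability at most $2e^{-2rb_T}$. Hence $J(\widehat\theta_T)\pm2L\sqrt r/a_T$ is $r$-accurate, and Theorem 3.5 applies. ∎

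For Kantorovich–Rubinstein Lipschitz costs on a compact space, (5.1) follows from
$$a_T\sup_\theta\mathbb E_\theta\|\widehat\theta_T-\theta\|_{\rm KR}\to0.$$
This is a uniform version of the hypothesis in [9, Section 5.3]. Condition (5.1) asks only for control of one scalar bias.

### 5.3. Differentiable costs

Suppose that Assumption 3.1 holds and that, at a given $\theta$,
$$J((1+u)\theta)=J(\theta)+\theta(\psi u)+o(\|u\|_{L^2(\theta)})$$
for some $\psi\in L^2(\theta)$ and all centered $u$ with $|u|\le1/2$. Then
$$a_T\big(\bar J_{T,r}(\theta)-J(\theta)\big)\to\sqrt{2r\operatorname{Var}_\theta\psi},$$
and symmetrically for the lower endpoint. The upper bound follows from Lemma 4.1 and Cauchy–Schwarz, letting first $T$ and then $K$ tend to infinity. For the lower bound, take $u$ proportional to a centered truncation of $\psi$.

A solution of Problem 3.3 therefore has the semiparametrically efficient width. The construction attains it without estimating the influence function $\psi$.

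### 5.4. Limits of the theory

The condition $\omega(t)=o(\sqrt t)$ cannot be relaxed to $O(\sqrt t)$.

**Example 2.** Let $\mathcal A$ be the countable family of finite unions of dyadic subintervals of $[0,1)$ with total length $1/2$. Let $\mathcal S=[0,1)\sqcup\mathcal A$. For independent $X,X'$ with law $\theta$, consider the events that $X=A\in\mathcal A$ and $X'$ lies in $A$, in $[0,1)\setminus A$, or in $\mathcal A$. Call their probabilities $p_1,p_2,p_3$, and set
$$J(\theta)=\frac{p_1-p_2}{\sqrt{p_1+p_2+p_3}},\qquad 0/0=0.$$
This is a Lipschitz function of $(\sqrt{p_1},\sqrt{p_2},\sqrt{p_3})$. Thus $J$ is Lipschitz for $d$, and we may take $\omega(t)=O(\sqrt t)$. Frequencies over disjoint pairs estimate $J$ at the root-$T$ rate.

Let $\theta_0$ be uniform on $[0,1)$. If $d(\theta_0,Q)\le s$, then $Q(\mathcal A)\le2s^2$ and $|p_1-p_2|\le2s\,Q(\mathcal A)$. So $|J(Q)|\le3s^2$, and both values (1.2) at $\theta_0$ are $O(a_T^{-2})$.

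Now let $W_A$ be uniform on $A$, and put
$$Q_A=(1-\gamma)W_A+\gamma\delta_A,\qquad\gamma=\frac{rb_T}{2T}.$$
Every $Q_A$ has cost $y=\sqrt\gamma(1-\gamma)$. Form a random $A$ by independently choosing one half of each dyadic interval of level $k$. For fixed $T$, the average of $W_A^T$ tends to $\theta_0^T$ in total variation as $k\to\infty$. Since $Q_A^T\ge(1-\gamma)^TW_A^T$, every $r$-accurate CI satisfies
$$\mathbb P_{\theta_0}(y\notin\mathcal I_T)\le(1-\gamma)^{-T}\sup_AQ_A^T(y\notin\mathcal I_T)\to0.$$
As $a_Ty\to\sqrt{r/2}$, no $r$-accurate CI has property (b).

The same construction shows that the theorem belongs to the moderate deviation regime. The cost $p_1-p_2$ is Lipschitz in total variation and root-$T$ estimable. At $b_T=T$, its benchmark over $\{Q:D(\theta_0\|Q)\le r\}$ is at most $4r^{3/2}$. Yet for $r\le1$, every $r$-accurate CI contains $(r/2)(1-r/2)$ with $\mathbb P_{\theta_0}$-probability tending to one. For small $r$, this value exceeds the benchmark.

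## 6. Concluding reflections

The robust endpoint functions of Ganguly and Sutter, evaluated at the true distribution, are the exact benchmark for exponentially accurate inference in the non-parametric i.i.d. model, provided their order of magnitude is attainable. In that case the leading constant, the adaptation to each distribution and the optimal false coverage exponents can all be attained together.

The results have two limitations. The construction ranges over exponentially many subsamples, and we make no claim of computational efficiency. The proofs also use independence, and an initial estimator that remains accurate under arbitrary small perturbations of the true law. They do not cover a single trajectory of a Markov process, or estimators valid only on a smoothness class. The corresponding existence problems remain open here.

## Appendix: Auxiliary proofs

*Proof that $d$ is a metric, and of (3.1).* For $x,y\ge0$, put $g(x,y)=|x-y|/\sqrt{\max(x,y)}$, with $g(0,0)=0$. If $x\le y\le z$, then $g(x,z)$ is the largest of the three pairwise values, and $g(x,z)\le g(x,y)+g(y,z)$. So $g$ is a metric. Minkowski's inequality shows that $d$ is a metric too.

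The comparison with $H$ follows from $\max(p,q)\le(\sqrt p+\sqrt q)^2\le4\max(p,q)$. The bound on total variation follows from Cauchy–Schwarz and $\int\max(p,q)\le2$. The bound by $\chi^2/2$ is immediate. The bound by $D$ follows from
$$x\log x-x+1\ge\frac{(x-1)^2}{2\max(x,1)}.\qquad∎$$

*Proof of Lemma 4.2.* For $0\le i<T$, let
$$\delta_i=\mathbb E\,D\big(\mathcal L(X_{i+1}\mid X_1,\dots,X_i)\,\|\,P\big).$$
The chain rule gives $\sum_i\delta_i\le b$. Exchangeability and convexity of relative entropy show that $\delta_i$ is nondecreasing. Hence $\delta_i\le b/(T-i)$, which is the first assertion for any $j$.

Every one-dimensional marginal of $\nu_Z$ equals $Q_Z$. Therefore
$$\mathbb E\,D(\nu_Z\|Q_Z^k)=\mathbb E\,D(\nu_Z\|P^k)-k\delta_j=\sum_{i=0}^{k-1}(\delta_{j+i}-\delta_j).$$
By telescoping,
$$\sum_{j=0}^{l-1}(\delta_{j+i}-\delta_j)\le i\,\delta_{l+k}\le\frac{ib}{T-l-k}.$$
Sum over $i<k$, and choose a $j$ whose contribution is at most the average. ∎

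*Proof of Lemma 4.3.* This is a standard spectral estimate for inclusion matrices. For a function $g$ on $k$-subsets, define a function on $(k+1)$-subsets by
$$(W_kg)(B)=\sum_{A\subset B,\ |A|=k}g(A).$$
With respect to counting measure, direct counting gives
$$W_k^*W_k=W_{k-1}W_{k-1}^*+(T-2k)I.$$
The operators $W_k$ and their adjoints preserve the property of having mean zero. Induction from $k=0$ shows that the squared norm of $W_k$ on mean-zero functions is at most
$$\sum_{i=1}^k(T-2i)=k(T-k-1).$$
Under the uniform laws, the averaging operator $W_k/(k+1)$ therefore multiplies variances by at most
$$\frac{k(T-k-1)}{(k+1)(T-k)}.$$
The product of these factors for $m\le k<n$ is $m(T-n)/(n(T-m))$. Finally, $\operatorname{Var}f\le1/4$. ∎
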